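# No Free Lunch for Maximizing Correlation: A Prior Loses More Signals Than It Gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximizing correlation brings a prior signal into convex recovery by subtracting a linear term from the norm. A given prior makes some signals easier to recover and others harder. This paper asks how the two effects balance, and answers for Gaussian measurements in finite dimension, with no error terms. For sparse vectors, every nonzero prior strictly lowers the expected number of recovered sign patterns, and the loss grows with the tradeoff parameter as long as the objective is coercive. More generally, basis pursuit has the largest average recovery probability among all separable convex penalties. For $s$-block-sparse vectors and rank-$s$ matrices, the same strict monotonicity is proved for shifts of dual norm at most $1-3/\sqrt s$. Geometrically, all expected face numbers of a random section of the cube decrease as the point through which it passes moves away from the center.

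## I. Introduction

In compressed sensing, a structured signal $x^\star\in\mathbb R^n$ is to be reconstructed from
$$y=Ax^\star,\qquad A\in\mathbb R^{m\times n},\quad m<n. \tag{1}$$
The usual decoder minimizes a norm $\|x\|_{\rm sig}$ subject to $Ax=y$. For sparse vectors this is the $\ell_1$-norm, and the decoder is basis pursuit (BP) [1].

Side information can be built into the objective in several ways. Vaswani and Lu [2] remove the penalty on an estimated support. Khajehnejad et al. [3] weight the coordinates. Mota et al. [4] add $\lambda\|x-\phi\|_1$ or $\frac\lambda2\|x-\phi\|_2^2$, where $\phi$ is a signal known in advance. Zhang, Cui and Liu [5] introduced *maximizing correlation* (MC), whose noiseless form is
$$\min_x\ \|x\|_{\rm sig}-\lambda\langle x,\phi\rangle\quad\text{s.t.}\quad Ax=y. \tag{2}$$
The linear term translates the subdifferential by $-\lambda\phi$. For a fixed signal, [5] distinguishes good shifts, which enlarge the normal cone, from bad ones, which narrow it.

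Here we fix the shift and let the signal vary. One translation moves all faces of the dual unit ball at once, some toward the origin and some away from it. *Can a prior increase the total number of recoverable signals, or does it at best trade some for others?*

The answer is not evident. Gains and losses cancel to first order in $\lambda$. Below the phase transition, the average success probability can be dominated by the rare signals that agree with the prior, so betting on them might pay. Such a bet does pay for some fixed matrices, and it pays on average if one reweights a group norm instead of shifting it (Section IV-B).

We show that under Gaussian measurements a shift is a strict net loss. For sparse vectors this holds for every shift, and none of the other separable penalties above can beat BP on average either (Theorem 2). For block-sparse vectors and low-rank matrices it holds on a range of shifts that fills the whole coercive range as the sparsity or rank grows (Theorem 3). Both results hold at every number of measurements for which recovery is neither impossible nor certain.

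Earlier optimality results use other criteria. The statistical dimension locates the phase transition only up to a window [6]. Flinth [7] and Díaz et al. [8] choose weights by minimizing a bound on it, and [8] reports that this criterion can underperform BP. Celentano and Montanari [9] prove asymptotic lower bounds for convex penalties. Traonmilin and Vaiter [10] prove optimality of the $\ell_1$-norm among weighted norms for exact cone volumes, for 1-sparse vectors in $\mathbb R^3$. The later theory [11] uses restricted isometry constants.

On the geometric side, the link between recovery and face counts is due to Donoho and Tanner [12]. Lonke [13] computed face numbers of random central sections of the cube, and Kabluchko and Thäle [14] proved monotonicity in $n$ for projections of regular polytopes. Angle formulas for Gaussian polytopes with unequal scales and for shifted sections are the subject of [15] and [16]. We know of no earlier exact comparison of average recovery probabilities across shifts. Our method differentiates the Steiner formula of McCoy and Tropp [17], in the spirit of Schläfli's differential formula. It then exchanges an index of the support with an index outside it.

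Section II collects the tools. Section III contains the results, Section IV their geometrical interpretation, and Section V the conclusion. The lemmas are proved in the Appendix.

## II. Preliminaries

Throughout, $A$ has i.i.d. $N(0,1)$ entries and is independent of the signal. Only the uniform distribution of its row space is used. An unmarked norm is Euclidean, and $\Pi_C$ is the projection onto a closed convex set $C$.

### A. Convex Geometry

A convex function $f:\mathbb R^n\to\mathbb R$ *recovers* $x$ if $x$ is its unique minimizer on $x+\ker A$. If $0\notin\partial f(x)$, the normal cone is $\mathcal N=\operatorname{cone}\partial f(x)$, and its polar is $\mathcal N^\circ=\{u:f'(x;u)\le0\}$. We write $\mathsf v_0,\dots,\mathsf v_n$ for the conic intrinsic volumes of $\mathcal N^\circ$, and set $\mathsf v_i=0$ for other $i$.

### B. Frames

We treat two models together.

- *Block model.* There are $l$ blocks of size $k$, and $\|\cdot\|_{\rm sig}$ is the sum of the block norms. Order the blocks uniformly at random and choose independent Haar orthonormal bases in them. Let $a_j$ be the first basis vector of the $j$th block. Each of its other $k-1$ basis vectors gets the label $\sigma_j$.
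- *Matrix model.* The space is $\mathbb R^{n_1\times n_2}$ with $l=n_2\le n_1$, and $\|\cdot\|_{\rm sig}$ is the nuclear norm. Let $(u_j)$ and $(v_j)$ be independent Haar orthonormal bases, and put $a_j=u_jv_j^T$ for $j\le l$. The matrix $u_{j'}v_j^T$ with $j'>l$ gets the label $\sigma_j$. The matrix $(u_jv_{j'}^T\pm u_{j'}v_j^T)/\sqrt2$ with $j<j'\le l$ gets the label $\sigma_j\mp\sigma_{j'}$.

Labels are linear forms $\alpha(\sigma)$, counted with multiplicity, and $b_\alpha$ denotes the vector with label $\alpha$. The $a_j$ and $b_\alpha$ form an orthonormal basis, which we call the *frame*. Interchanging two indices preserves the law of the frame and permutes the labels, up to signs.

Let $S=\{1,\dots,s\}$ and $x=\sum_{i\in S}x_ia_i$ with $x_i>0$. Let $\mathcal R$ be the set of labels that involve no index of $S$. Let $\mathcal S$ be the span of the $a_i$ with $i\in S$ and the $b_\alpha$ with $\alpha\notin\mathcal R$. Its dimension $d$ is $sk$ in the block model and $s(n_1+n_2-s)$ in the matrix model. As in [5],
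$$\partial\|x\|_{\rm sig}=\sum_{i\in S}a_i+B,$$
where $B$ is the unit ball of the dual norm $\|\cdot\|_{\rm dual}$ in $\mathcal S^\perp$.

### C. Some Useful Facts

**Fact 1** (Crofton and Gauss–Bonnet formulas [6], [18]). *If the closed convex cone $\mathcal N$ is not a subspace, then for all $m\ge1$*
$$P_m:=\mathbb P\{\operatorname{row}A\cap\mathcal N\ne\{0\}\}=\mathbb P\{\ker A\cap\mathcal N^\circ=\{0\}\}=2(\mathsf v_{m-1}+\mathsf v_{m-3}+\cdots).$$

Suppose that $0\notin\partial f(x)$. Then $\ker A\cap\mathcal N^\circ=\{0\}$ implies recovery, and recovery implies that $\operatorname{row}A$ meets $\partial f(x)$. By Fact 1, these three events coincide almost surely.

**Fact 2** (Steiner formula [17]). *For a standard Gaussian vector $g$ and $0<\xi\le1$,*
$$\mathbb E\exp\Big(\tfrac{1-\xi^{-2}}2\operatorname{dist}^2(g,\mathcal N)\Big)=\sum_i\mathsf v_i\,\xi^i .$$

**Fact 3** (Polar coordinates and thresholding; see [19], [20] for matrices). *Fix $a_1,\dots,a_s$ and write $Z=\sum_{j>s}\sigma_ja_j\in\mathcal S^\perp$ with $\sigma_j>0$.*

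1. *Lebesgue measure on $\mathcal S^\perp$ is the image of a constant times $\prod_{\alpha\in\mathcal R}|\alpha(\sigma)|\,d\sigma$ times the conditional law of the frame.*
2. *We have $Z-\Pi_{\tau B}Z=\sum_j\mu_ja_j$, where $\mu_j=(\sigma_j-\tau)_+$. If the $\sigma_j$ are distinct and differ from $\tau$, this map is differentiable, and its Jacobian $H$ satisfies*
$$Ha_j=\mathbf 1\{\sigma_j>\tau\}\,a_j,\qquad Hb_\alpha=\frac{\alpha(\mu)}{\alpha(\sigma)}\,b_\alpha\quad(\alpha\in\mathcal R).$$

## III. Average Recovery Performance

We first compute how the recovery probability changes when the subdifferential moves. We then specialize to the three signal structures.

Let $\mathcal S$ be any $d$-dimensional subspace, and let $K_\theta=e_\theta+M_\theta$. Here $e_\theta\in\mathcal S$ has norm $h>0$, and $M_\theta\subset\mathcal S^\perp$ is compact and convex. Assume that $e_\theta$ and the support function $\eta_\theta$ of $M_\theta$ are affine in $\theta$. Dots denote derivatives in $\theta$.

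Let $g_0\in\mathbb R$ and $g\in\mathcal S^\perp$ be independent and standard Gaussian, and put
$$\Delta=\min_{t\ge0}\big[(g_0-th)^2+\operatorname{dist}^2(g,tM_\theta)\big]. \tag{3}$$
Let $\tau$ be the minimizer and $\mu=g-\Pi_{\tau M_\theta}g$. Abbreviate $\eta=\eta_\theta(\mu)$ and $\dot\eta=\dot\eta_\theta(\mu)$.

**Theorem 1.** *For $\mathcal N=\operatorname{cone}K_\theta$ we have $P_m=0$ when $m<d$. Each $P_m$ is continuously differentiable in $\theta$, and for $0<\xi<1$*
$$\sum_{m\ge d}\dot P_m\,\xi^{m-d}=2\xi^{-2}\,\mathbb E\Big[\tau\Big(\dot\eta-\frac{\dot h}{h}\eta\Big)e^{(1-\xi^{-2})\Delta/2}\Big]. \tag{4}$$
*On the event $\{\tau>0\}$,*
$$g_0=\tau h-\eta/h,\qquad \Delta=\|\mu\|^2+\eta^2/h^2. \tag{5}$$

*Proof.* The squared distance from a Gaussian vector to $\mathcal N$ is distributed as $\Delta$ plus an independent $\chi^2_{d-1}$ variable. Facts 1 and 2 therefore give
$$\sum_{m\ge1}P_m\xi^{m-d}=\frac{2}{1-\xi^2}\,\mathbb E\,e^{(1-\xi^{-2})\Delta/2}. \tag{6}$$
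The right side is bounded as $\xi\to0$, so $P_m=0$ for $m<d$.

By duality,
$$\operatorname{dist}^2(g,tM_\theta)=\max_u\big[2\langle g,u\rangle-\|u\|^2-2t\eta_\theta(u)\big],$$
and the unique maximizer is $g-\Pi_{tM_\theta}g$. By Danskin's theorem, the derivatives of this function in $t$ and $\theta$ at $t=\tau>0$ are $-2\eta$ and $-2\tau\dot\eta$. The bracket in (3) is strictly convex in $t$, and its stationarity condition is (5). A second use of Danskin's theorem gives
$$\dot\Delta=-2\tau(\dot\eta-\eta\dot h/h).$$

Both $\tau h$ and $\|\mu\|$ are at most $\|(g_0,g)\|$, so we may differentiate (6) under the expectation. This gives (4). Since $P_m=1$ for $m\ge n$, each $P_m$ is a fixed affine combination of finitely many values of (6), and is therefore continuously differentiable. ∎

### A. Sparse Vectors

Assume that $1\le s\le m<n$ and $m\ge2$. Let the sign pattern of $x^\star$ be uniform among the $2^s\binom ns$ patterns with $s$ nonzero entries. Write $Q(f)$ for the probability that $f$ recovers $x^\star$, and set
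$$Q(\lambda)=Q(\|\cdot\|_1-\lambda\langle\cdot,\phi\rangle),\qquad F(c)=Q\Big(x\mapsto\sum_jc_j|x_j|\Big).$$
These two quantities do not depend on the magnitudes of $x^\star$. The success probability of BP is $Q(0)=F(\mathbf 1)$.

The first lemma says that, on average, a shift acts exactly like random weights.

**Lemma 1.** *Let $f(x)=\sum_j\big(c_j^+(x_j)_++c_j^-(x_j)_-\big)$ with all $c_j^\pm>0$. For a uniform sign vector $\varepsilon$, put $c^\varepsilon=(c_1^{\varepsilon_1},\dots,c_n^{\varepsilon_n})$. Then $Q(f)=\mathbb E\,F(c^\varepsilon)$.*

**Lemma 2.** *If $c$ has positive entries that are not all equal, then $\frac{d}{d\rho}F(c+\rho\mathbf 1)>0$ at $\rho=0$.*

The function $F$ is scale invariant, so $F(c+\rho\mathbf 1)\to F(\mathbf 1)$ as $\rho\to\infty$. Hence $F(c)<F(\mathbf 1)$ for every nonconstant $c$.

Now let $f(x)=\sum_jf_j(x_j)$ with $f_j:\mathbb R\to\mathbb R$ convex. For $t,\delta>0$, define
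$$c_j^\pm(t)=\max\{0,\ (f_j(\pm t)-f_j(0))/t\}.$$
Let $f_{t,\delta}$ be the penalty of Lemma 1 with slopes $c_j^\pm(t)+\delta$.

**Lemma 3.** *There is a countable set $E$, depending only on $f$, with the following property. If all nonzero entries of $x\neq0$ lie outside $E\cup[-t,t]$, then*
$$\mathbb P\{f\text{ recovers }x\}\le\liminf_{\delta\downarrow0}\mathbb P\{f_{t,\delta}\text{ recovers }x\}.$$

These three lemmas answer the question for sparse vectors.

**Theorem 2.** *Let $\phi\ne0$.*

1. *$Q(\lambda)$ is strictly decreasing on $0\le\lambda<1/\|\phi\|_\infty$.*
2. *$Q(\lambda)<Q(0)$ for every $\lambda>0$.*
3. *Suppose that no coordinate of $x^\star$ has an atom other than $0$. Then $Q(f)\le Q(0)$ for every separable convex $f:\mathbb R^n\to\mathbb R$.*

*Proof.* For $0<\lambda<1/\|\phi\|_\infty$, Lemma 1 and scale invariance give
$$Q(\lambda)=\mathbb E\,F\big(\lambda^{-1}\mathbf 1-(\varepsilon_j\phi_j)_j\big).$$
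The vector $(\varepsilon_j\phi_j)_j$ is nonconstant for some $\varepsilon$. Lemma 2 now proves part 1.

For part 3, Lemma 3, Fatou's lemma and Lemmas 1 and 2 give
$$\begin{aligned}\mathbb P\{f\text{ recovers }x^\star,\ \min_{x_i^\star\ne0}|x_i^\star|>t\}&\le\liminf_{\delta\downarrow0}\mathbb E\,F(c^\varepsilon(t)+\delta\mathbf 1)\\&\le\mathbb E\,F(c^\varepsilon(t)+\mathbf 1)\le Q(0).\end{aligned} \tag{7}$$
Let $t\downarrow0$.

For part 2 we may take the magnitudes to be atomless. The slopes $c_j^\pm(t)=(1\mp\lambda\phi_j)_+$ do not depend on $t$, and $c_j^+\ne c_j^-$ for some $j$. So the last inequality in (7) is strict, with a gap independent of $t$. ∎

*Remark 1.* The expected number of sign patterns recovered by MC is $2^s\binom nsQ(\lambda)$. No choice of $\phi$ and $\lambda$ raises it above the count for BP. Conditioning on $\phi$ also shows that a nonzero prior independent of the signal strictly hurts. Part 3 covers the penalties of [2], [3] and [4].

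*Remark 2.* Theorem 1 shows that the success probability of an individual signal has derivative at $\lambda=0$ proportional to $\langle\phi,\operatorname{sign}x^\star\rangle$. Indeed, the $\dot\eta$ term vanishes by symmetry. These derivatives average to zero, so the loss in Theorem 2 is invisible at first order.

*Remark 3.* The restriction $m\ge2$ is needed for strictness. When $m=s=1$, every coercive MC program recovers exactly two patterns almost surely.

### B. Block-Sparse Vectors and Low-Rank Matrices

Let $x^\star=\sum_{i\le s}x_ia_i$ as in Section II-B. Thus $x^\star$ has uniformly chosen active blocks with uniform directions, or it has rank $s$ and Haar singular vectors. Again write $Q(\lambda)$ for the average success probability of (2). These signals form a continuum, and the analogue of Lemma 2 is false for blocks. We therefore work with the shift directly.

Fix $p$ with $\kappa=\|p\|_{\rm dual}<1$, and define
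$$c_j=1-\langle p,a_j\rangle>0,\qquad p_\alpha=\langle p,b_\alpha\rangle,\qquad h^2=\sum_{i\in S}c_i^2+\sum_{\alpha\notin\mathcal R}p_\alpha^2 .$$
A *configuration* consists of the following data:

- a nonempty set $U\subset\{s+1,\dots,l\}$ and a set of labels $\mathcal A\subset\mathcal R$;
- a number $\tau>0$;
- numbers $\nu_j>0$ for $j\in U$, and $\zeta_j\in(0,1)$ for $j\notin S\cup U$.

Put $\nu_j=0$ outside $U$ and $\zeta_j=1$ on $S\cup U$. For a configuration and a frame, let
$$z=\sum_{j\le l}\zeta_ja_j,\qquad R=\sum_{j\in U}c_j\nu_j,\qquad W=h^2+\sum_{j\in U}c_j^2+\sum_{\alpha\in\mathcal A}p_\alpha^2 .$$

**Lemma 4.** *Let $d\le m<n$, and let $G(\rho)$ be the average success probability of the penalty $\rho\|x\|_{\rm sig}-\langle p,x\rangle$. There is a nonzero nonnegative measure $\Omega_m$ on configurations, independent of the frame, such that*
$$G'(1)=\int\mathbb E\Big[e^{-\tau^2\|z-p\|^2/2}\,\frac{W}{h^3}\,e^{-R^2/2h^2}\sum_{j\in U}\nu_j\Big(h^2-c_j\sum_{i\in S}c_i\Big)\Big]d\Omega_m . \tag{8}$$
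*The expectation is over the frame.*

For $i\in S$, let $\beta_i$ be the sum of $p_\alpha^2$ over the labels that involve $i$ and no other index of $S$. For $j\in U$, put
$$\Lambda_{ij}=\big(c_i(c_i-c_j)+\beta_i\big)\,\frac W{h^3}\,e^{-R^2/2h^2}.$$
Let $\Lambda_{ij}'$ be the same quantity, for the same configuration, after $i$ and $j$ are interchanged in the frame. Finally, for $s\ge4$ define
$$\kappa_s=\frac{\sqrt{s-1}-\sqrt2}{\sqrt{s-1}+\sqrt2}>1-\frac3{\sqrt s}.$$

**Lemma 5.** *If $\kappa\le\kappa_s$, then $\Lambda_{ij}+\Lambda'_{ij}\ge0$. The inequality is strict when $c_i\ne c_j$.*

Together, Lemmas 4 and 5 give the result for both structures.

**Theorem 3.** *In the block model or the matrix model, let $4\le s<l$, $d\le m<n$ and $\phi\ne0$. Then $Q(\lambda)$ is strictly decreasing on $0\le\lambda\le\kappa_s/\|\phi\|_{\rm dual}$.*

*Proof.* Take $\lambda>0$ in this range and $p=\lambda\phi$. Then $G(\rho)=Q(\lambda/\rho)$, so it suffices to show that $G'(1)>0$.

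The label sets that define the $\beta_i$ are disjoint and lie outside $\mathcal R$. Hence
$$h^2-c_j\sum_{i\in S}c_i\ \ge\ \sum_{i\in S}\big(c_i(c_i-c_j)+\beta_i\big).$$
Interchanging $i\in S$ with $j\in U$ preserves the law of the frame. It also preserves $z$, because $\zeta_i=\zeta_j=1$. Therefore (8) yields
$$G'(1)\ge\frac12\int\mathbb E\Big[e^{-\tau^2\|z-p\|^2/2}\sum_{i\in S,\,j\in U}\nu_j(\Lambda_{ij}+\Lambda_{ij}')\Big]d\Omega_m .$$
With positive probability $\langle p,a_i\rangle\ne0$, and the sign of $a_i$ is symmetric given $a_j$. So $c_i\ne c_j$ with positive probability, and Lemma 5 gives $G'(1)>0$. ∎

*Remark 4.* The condition on $m$ excludes only trivial cases. On this range of shifts, $Q=0$ for $m<d$ and $Q=1$ for $m\ge n$.

## IV. Geometrical Interpretation

### A. Sections of the Cube

The subdifferentials of the $\ell_1$-norm at $s$-sparse vectors are the faces of $[-1,1]^n$ of codimension $s$. MC recovers a pattern when the flat $\lambda\phi+\operatorname{row}A$ meets the corresponding face. The prior is thus the point through which the cube is cut.

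**Corollary 1.** *Let $2\le m<n$, let $L$ be a uniformly random $m$-dimensional subspace, and let $\phi\ne0$. For each $0\le j<m$, the expected number of $j$-dimensional faces of $(\lambda\phi+L)\cap[-1,1]^n$ is strictly decreasing on $0\le\lambda<1/\|\phi\|_\infty$.*

*Proof.* Take $L=\operatorname{row}A$. Almost surely any $m$ columns of $A$ are linearly independent. By Theorem 1, the flat almost surely misses all faces of codimension $m+1$. The section is therefore a simple $m$-polytope, and its $(m-s)$-faces correspond to the faces of codimension $s$ that the flat meets. Their expected number is $2^s\binom nsQ(\lambda)$. Apply Theorem 2. ∎

### B. Limits of the Comparison

**The average is not monotone in each coordinate.** Take $n=3$ and $m=s=2$. A random plane through $p$ meets an edge with probability equal to the angle that the edge subtends at $p$, divided by $\pi$. Summing over the twelve edges gives Table I.

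*Table I. Expected number of recovered patterns, in the limit $t\uparrow1$.*

| $\lambda\phi$ | $(0,0,0)$ | $(t,0,0)$ | $(t,t,0)$ | $(t,t,t)$ |
|---|---|---|---|---|
| count | 4.702 | 4.287 | 4.145 | 4.175 |

For $t$ near 1, the count at $(t,t,0)$ is smaller than at both points $(t,t,\pm t)$. So the count is not quasi-concave in the shift, and Corollary 1 does not follow from a concavity property.

**The average over $A$ is needed.** The plane $z_1+z_2+3z_3=0$ cuts the cube in a parallelogram. The parallel plane $z_1+z_2+3z_3=2$ cuts it in a pentagon. For this row space, a prior gains one pattern.

**Weights on blocks can give a net gain.** Let $m=sk$. The dual certificate is then unique, and the unweighted group norm succeeds with probability at most $\mathbb P\{\sqrt s\,\chi_k\le\chi_1\}$, where the two chi variables are independent. This tends to 0 as $k\to\infty$. Letting the weights of $s$ fixed blocks tend to zero gives an average success probability of at least $\binom ls^{-1}$ in the limit. For large blocks, then, guessing the support beats the unweighted norm, while every shift covered by Theorem 3 does worse than that norm.

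## V. Conclusion

Under Gaussian measurements, the signals that a prior gains through maximizing correlation are outweighed by those it loses. For sparse vectors this holds for every prior and every tradeoff parameter, and BP is exactly optimal on average among separable convex penalties. For block-sparse vectors and low-rank matrices the result is partial: it is proved for $s\ge4$ and shifts of dual norm at most $\kappa_s$. Larger shifts and $s\le3$ remain open in those two models.

## Appendix

### A. Proof of Lemma 1

Fix a support $S$ and signs $\varepsilon_S$. Then $\partial f(x)=\prod_iK_i$, where $K_i=\{\varepsilon_ic_i^{\varepsilon_i}\}$ for $i\in S$ and $K_j=[-c_j^-,c_j^+]$ for $j\notin S$. Recovery is almost surely equivalent to $\operatorname{row}A$ meeting this product.

Fix $j\notin S$ and let
$$J=\{w_j:\ w\in\operatorname{row}A,\ w_i\in K_i\text{ for all }i\ne j\}.$$
This is a closed interval, possibly empty. Negating column $j$ of $A$ shows that $J$ and $-J$ have the same law. For $a,b>0$ it follows that
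$$\mathbb P\{J\cap[-a,b]=\emptyset\}=\mathbb P\{J=\emptyset\}+\mathbb P\{\emptyset\ne J\subset(a,\infty)\}+\mathbb P\{\emptyset\ne J\subset(b,\infty)\}.$$
This is the mean of the corresponding probabilities for $[-a,a]$ and $[-b,b]$. Thus $K_j$ may be replaced by $[-c_j^{\varepsilon_j},c_j^{\varepsilon_j}]$ with an independent uniform sign $\varepsilon_j$.

Make this replacement for each $j\notin S$ in turn. The result is the subdifferential of the weighted norm with weights $c^\varepsilon$. Its recovery probability on $S$ does not depend on the signs of the signal, again by negating columns. Averaging over $S$ and $\varepsilon_S$ completes the proof. ∎

### B. Proof of Lemma 2

**Derivative for one support.** Fix $S$ and apply Theorem 1 with $\theta=\rho$, $d=s$ and $h=\|c_S\|$. For $j\notin S$, put $\mu_j=(|g_j|-\tau c_j)_+$. Let $U=\{j:\mu_j>0\}$ and $T=S\cup U$. Then
$$\eta=\sum_{j\in U}c_j\mu_j,\qquad \dot\eta-\frac{\dot h}h\eta=\frac1{h^2}\sum_{i\in S,\,j\in U}c_i(c_i-c_j)\mu_j .$$

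Fix $U$ and the signs of $g_U$. By (5), on $\{\tau>0\}$ we have
$$g_0=\tau h-\langle c_U,\mu_U\rangle/h,\qquad |g_j|=\tau c_j+\mu_j\quad(j\in U).$$
This linear change of variables has determinant $\|c_T\|^2/h$. It gives
$$g_0^2+\|g_U\|^2=\tau^2\|c_T\|^2+\Delta .$$
The remaining coordinates are subject only to $|g_j|\le\tau c_j$.

Substitute $\mu=\xi\nu$ in (4). The set $U$ then contributes a constant multiple of $\xi^{|U|-1}$. Comparing coefficients, we obtain
$$\dot P_m=\sum_{T\supset S,\ |T|=m+1}\omega_T\sum_{i\in S,\ j\in T\setminus S}(c_i-c_j)\,\Gamma_{ij}, \tag{9}$$
where $U=T\setminus S$ and
$$\omega_T=\Big(\frac2\pi\Big)^{(m-s+2)/2}\|c_T\|^2\int_0^\infty\tau e^{-\tau^2\|c_T\|^2/2}\prod_{j\notin T}\mathbb P\{|g_j|\le\tau c_j\}\,d\tau,$$
$$\Gamma_{ij}=\frac{c_i}{h^3}\int_{\mathbb R_+^U}\nu_j\exp\Big(-\frac{\|\nu\|^2}2-\frac{\langle c_U,\nu\rangle^2}{2h^2}\Big)d\nu .$$
The positive factor $\omega_T$ depends on $T$ but not on the choice of $S$ inside $T$.

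**Exchange.** Sum (9) over $S$. Pair the term $(T,S,i,j)$ with the term $(T,S',j,i)$, where $S'=(S\setminus\{i\})\cup\{j\}$. Their sum is $\omega_T(c_i-c_j)(\Gamma_{ij}-\Gamma_{ji})$.

Put $h_0^2=h^2-c_i^2$, $U_0=U\setminus\{j\}$ and $R_0=\langle c_{U_0},\nu_{U_0}\rangle\ge0$. These are the same for both terms. The substitution $\nu_j=ht$ gives
$$\Gamma_{ij}=\frac{c_i}h\int_{\mathbb R_+^{U_0}}e^{-\|\nu\|^2/2}\int_0^\infty t\exp\Big(-\frac{(h_0^2+c_i^2+c_j^2)t^2}2-\frac{R_0c_jt}h-\frac{R_0^2}{2h^2}\Big)dt\,d\nu .$$
The same formula gives $\Gamma_{ji}$, with $c_i$ and $c_j$ interchanged and $h$ replaced by $h'=(h_0^2+c_j^2)^{1/2}$.

Suppose that $c_i>c_j$. Then
$$c_i/h\ge c_j/h',\qquad c_j/h<c_i/h',\qquad 1/h<1/h',$$
so $\Gamma_{ij}\ge\Gamma_{ji}$. If $s\ge2$, then $h_0>0$ and the first of these inequalities is strict. If $m>s$, then $R_0>0$ almost everywhere and the integrands are strictly ordered. One of these cases occurs because $m\ge2$.

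Every pair therefore contributes a nonnegative amount, and every pair with $c_i\ne c_j$ contributes a positive amount. ∎

### C. Proof of Lemma 3

Let $E$ contain the points where some $f_j$ is not differentiable, together with the endpoints of the intervals $\operatorname{argmin}f_j$. Let $S$ be the support of $x$ and fix $i_0\in S$. Define
$$\bar\eta(u)=\sum_{j\notin S}\big(c_j^+(t)(u_j)_++c_j^-(t)(u_j)_-\big),$$
$$\pi(h)=\mathbb P\{hu_{i_0}+\bar\eta(u)>0\text{ for all }u\in\ker A\setminus\{0\}\}.$$
By rotation invariance, $hu_{i_0}$ may be replaced by $\langle e,u_S\rangle$ for any $e$ of norm $h$. Since $\bar\eta\ge0$, the function $\pi$ is nonincreasing on $(0,\infty)$. It is lower semicontinuous on $[0,\infty)$, by compactness of the unit sphere and Fatou's lemma.

Let $e=(f_i'(x_i))_{i\in S}$ and $h=\|e\|$. We claim that $f$ recovers $x$ with probability at most $\pi(h)$.

- If $h>0$, this follows from Fact 1 and the inequality $f'(x;u)\le\langle e,u_S\rangle+\bar\eta(u)$.
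- If $h=0$, each $f_i$ with $i\in S$ is constant near $x_i$. Then $f(x+ru)-f(x)\le r\bar\eta(u)$ for small $r>0$. So recovery forces $\bar\eta>0$ on $\ker A\setminus\{0\}$.

Since $|x_i|>t$, convexity gives $c_i^{\operatorname{sign}x_i}(t)\le|f_i'(x_i)|$ for $i\in S$. The gradient of $f_{t,\delta}$ on $S$ therefore has norm in $(0,h+\delta\sqrt s\,]$. Its slopes off $S$ exceed those of $\bar\eta$. Hence $f_{t,\delta}$ recovers $x$ with probability at least $\pi(h+\delta\sqrt s)$. Let $\delta\downarrow0$ and use lower semicontinuity. ∎

### D. Proof of Lemma 4

Fix $a_1,\dots,a_s$ and put $q=\Pi_{\mathcal S^\perp}p$. Apply Theorem 1 with
$$e_\rho=\rho\sum_{i\in S}a_i-\Pi_{\mathcal S}p,\qquad M_\rho=\rho B-q .$$
At $\rho=1$, the norm of $e_\rho$ is the quantity $h$ of Section III-B, and $h\dot h=\sum_{i\in S}c_i$. All bounds in the proof of Theorem 1 are uniform in the frame, so we may average (4) over $a_1,\dots,a_s$.

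**From $g_0$ to $\tau$.** For the moment regard $\tau>0$ as a free variable, and put
$$\mu=g-\Pi_{\tau M_1}g,\qquad w=(g-\mu)/\tau,\qquad Z=g+\tau q .$$
Then $\mu=Z-\Pi_{\tau B}Z$ and $\eta=\langle\mu,w\rangle$.

The vector $\mu$ is locally Lipschitz and homogeneous of degree one in $(g,\tau)$. Its Jacobian in $g$ is the symmetric map $H$ of Fact 3, and $H\mu=\mu$. Euler's identity gives $\partial_\tau\mu=-Hw$ almost everywhere. Consequently $\partial_\tau w=(Hw-w)/\tau$, which is orthogonal to $\mu$. Hence $\partial_\tau\eta=-\langle Hw,w\rangle$.

For fixed $g$, relation (5) thus makes $g_0$ a strictly increasing, locally Lipschitz function of $\tau$, with
$$dg_0=\frac{h^2+\langle Hw,w\rangle}{h}\,d\tau .$$
Its range is the set of $g_0$ for which the minimizer in (3) is positive.

**Polar coordinates.** At fixed $\tau$, replace $g$ by $Z=\sum_{j>s}\sigma_ja_j$ and use Fact 3. Put $U=\{j:\sigma_j>\tau\}$ and $\zeta_j=\min(\sigma_j/\tau,1)$, so that $\sigma_j=\tau\zeta_j+\mu_j$. Then
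$$w=\Pi_{\mathcal S^\perp}(z-p),\qquad \eta=\sum_{j\in U}c_j\mu_j,\qquad \dot\eta=\sum_{j\in U}\mu_j .$$
By (5),
$$g_0^2+\|g\|^2=(\tau h-\eta/h)^2+\|\tau w+\mu\|^2=\tau^2\|z-p\|^2+\Delta .$$

Both $\zeta_j$ and $\mu_j$ are nonnegative nondecreasing functions of $\sigma_j$. Therefore $|\alpha(\sigma)|=\tau|\alpha(\zeta)|+|\alpha(\mu)|$ for every $\alpha\in\mathcal R$. By Fact 3,
$$\langle Hw,w\rangle=\sum_{j\in U}c_j^2+\sum_{\alpha\in\mathcal R}\frac{|\alpha(\mu)|}{|\alpha(\sigma)|}\,p_\alpha^2 .$$
Expanding the product over $\mathcal R$ gives
$$\big(h^2+\langle Hw,w\rangle\big)\prod_{\alpha\in\mathcal R}|\alpha(\sigma)|=\sum_{\mathcal A\subset\mathcal R}W\prod_{\alpha\in\mathcal A}|\alpha(\mu)|\prod_{\alpha\in\mathcal R\setminus\mathcal A}\tau|\alpha(\zeta)| ,$$
where $W$ depends on $(U,\mathcal A)$ as defined in Section III-B.

**Extracting the coefficient.** Substitute $\mu=\xi\nu$ in (4). The pair $(U,\mathcal A)$ contributes a constant multiple of $\xi^{|U|+|\mathcal A|-1}$. This proves (8), with $\Omega_m$ supported on the pairs satisfying $|U|+|\mathcal A|=m-d+1$ and given by
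$$d\Omega_m=C\,\tau^{1+l-s-|U|}\,e^{-\|\nu\|^2/2}\prod_{\alpha\in\mathcal A}|\alpha(\nu)|\prod_{\alpha\in\mathcal R\setminus\mathcal A}\tau|\alpha(\zeta)|\ d\tau\,d\nu\,d\zeta ,\qquad C>0 .$$
The same computation applies to $\mathbb E[\tau\dot\eta]<\infty$, with all terms nonnegative. Hence the integrals here and in the proof of Theorem 3 converge absolutely.

**The measure is nonzero.** A pair $(U,\mathcal A)$ has positive mass if two conditions hold: every label in $\mathcal A$ involves an index of $U$, and $\mathcal A$ contains all differences $\sigma_j-\sigma_{j'}$ with $j,j'\in U$.

Start from $U=\{s+1\}$ and $\mathcal A=\emptyset$. Add the labels of $\mathcal R$ that involve $U$ one at a time. When they are exhausted, add one index to $U$ and repeat. Both conditions hold at every step, and $|U|+|\mathcal A|$ runs through $1,\dots,n-d$. Thus $\Omega_m\ne0$ for $d\le m<n$. ∎

### E. Proof of Lemma 5

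Primes denote values after the interchange. By symmetry, assume that $\gamma=c_i-c_j\ge0$. Let $\beta_j$ be the sum of $p_\alpha^2$ over the labels that involve $j$ and no index of $S\setminus\{i\}$. Put
$$r^2=c_i^2+\beta_i,\qquad h_0^2=h^2-r^2 .$$
The quantity $h_0$ is unchanged by the interchange, and
$$h'^2=h_0^2+c_j^2+\beta_j,\qquad R'=R+\gamma\nu_j,\qquad \Lambda'_{ij}=(\beta_j-c_j\gamma)\frac{W'}{h'^3}e^{-R'^2/2h'^2}.$$
If $\beta_j\ge c_j\gamma$, both terms are nonnegative, and $\Lambda_{ij}>0$ when $\gamma>0$. So assume that $\beta_j<c_j\gamma$. In particular, $\gamma>0$.

**The negative term.** We have $h'^2\le h_0^2+c_ic_j\le h^2$ and $R'\ge R\ge0$. Hence $e^{-R'^2/2h'^2}\le e^{-R^2/2h^2}$.

Next, $W$ equals $\sum_{t\in S\cup U}c_t^2$ plus the sum of $p_\alpha^2$ over a set of labels that contains all those involving $S$. Passing to $W'$ replaces this set by its image under the interchange. A new label in the image involves no index of $S$ and is moved by the interchange, so it involves $j$. Thus $W'\le W+\beta_j$. Since $W\ge c_i^2\ge c_j\gamma$,
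$$(c_j\gamma-\beta_j)W'\le(c_j\gamma-\beta_j)(W+\beta_j)\le c_j\gamma W .$$
With $\psi(t)=t(h_0^2+t^2)^{-3/2}$, we conclude that
$$-\Lambda'_{ij}\le\gamma W\psi(c_j)\,e^{-R^2/2h^2}. \tag{10}$$

**The positive term.** Since $\beta_i=(r+c_i)(r-c_i)\ge\gamma(r-c_i)$, we have $c_i\gamma+\beta_i\ge\gamma r$. Hence
$$\Lambda_{ij}\ge\gamma W\psi(r)\,e^{-R^2/2h^2}. \tag{11}$$

**Comparison.** Put $t=\langle p,a_i\rangle\in[-\kappa,\kappa]$. The labels involving $i$ account for the rest of one block of $p$. In the matrix model they account for the rest of one row and one column of $p$, written in the bases $(u_j)$ and $(v_j)$. Each such block, row or column has norm at most $\kappa$, so $\beta_i\le2(\kappa^2-t^2)$. Therefore
$$r^2\le(1-t)^2+2(\kappa^2-t^2)=2+2\kappa^2-(1+t)^2\le(1+\kappa)^2 .$$
On the other hand, $\kappa\le\kappa_s$ gives
$$h_0^2\ge(s-1)(1-\kappa)^2\ge2(1+\kappa)^2\ge2r^2 .$$
The function $\psi$ is strictly increasing on $[0,h_0/\sqrt2]$, and $c_j<c_i\le r$. Hence $\psi(r)>\psi(c_j)$. By (10) and (11), $\Lambda_{ij}+\Lambda_{ij}'>0$. ∎
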